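# Stability and Convergence of Flow-Regularised Offline Policy Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline learner must keep a controller stable without ever running it. For families of linear quadratic regulators, the main theorem of the HeFLO paper (Anonymous, 2026) states that a strong enough behaviour-cloning penalty achieves this. Every iterate stabilises every system in the family, and the regularised cost falls geometrically to an error floor. We give a short, self-contained proof. Along an update, the objective is at most a convex combination of its current value and one fixed level. This inequality yields stability and convergence together. The proof uses one lemma and no case distinction, and it closes a gap in the original confinement argument. It also allows twice the step size and lowers the floor by a factor of six.

## 1 Introduction

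Offline actor–critic methods improve a policy from recorded data alone. In control problems the data often come from several systems with different physical parameters, and one controller must serve them all. The actor then follows a biased gradient, because the recorded states differ from those its own policy would visit. Since it cannot test its iterates, their stability has to follow from the update rule.

HeFLO addresses this by penalising the distance from the actor to a flow model of the demonstrations. We write [H] for the paper that introduced it (Anonymous, 2026). Theorem 1 of [H] guarantees stability and convergence for heterogeneous linear quadratic regulators (LQR). The algorithm, the model and that theorem are due to [H]. This note concerns the proof.

### 1.1 Technical challenges and contributions

The objective is known to be smooth and strongly convex only on a ball around the demonstrated gain. A descent estimate therefore requires the step to stay in the ball, while staying in the ball is to be deduced from descent. In addition, a biased step can increase the objective.

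The proof in [H], the only earlier one we know, passes through a proposition, five lemmas and a separate confinement theorem. Our contributions are as follows.

1. **One inequality for both conclusions.** A single convex-combination bound, (A.3), replaces the confinement theorem, its split into large and small gradients, and the subsequent convergence argument.
2. **Fewer prerequisites.** We use no value-function expansion, cost-difference identity, Stein's lemma, covering-number estimate or matrix concentration inequality.
3. **A complete confinement argument.** We invoke smoothness only on segments already known to lie in the ball (Remark 2).
4. **Better constants.** The proof gives the following at no extra cost.

| | [H], Theorem 1 | Theorem 1 below |
|---|---|---|
| Curvature condition | $\alpha>2L_J/\sigma_{\min}$ | $\alpha>L_J/\sigma_{\min}$ |
| Step size | $\gamma\le 1/(2L)$ | $\gamma\le 1/L$ |
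| Slack in the threshold | $4\varepsilon_{\rm tot}^2/\mu$ | any $\Delta\ge\varepsilon_{\rm tot}^2/(2\mu)$ |
| Contraction factor | $1-\gamma\mu/2$ | $1-\gamma\mu$ |
| Error floor | $3\varepsilon_{\rm tot}^2/\mu$ | $\varepsilon_{\rm tot}^2/(2\mu)$ |

The individual tools are classical. The simplification comes from how they are combined.

### 1.2 Related Work

**Gradient descent with errors.** For globally smooth, strongly convex functions and step $1/L$, inequality (A.3) is a rearrangement of Lemma 2.1 of Friedlander & Schmidt (2012). Ajalloeian & Stich (2020) allow smaller steps under gradient dominance and obtain the rate and floor that appear here. Both work on the whole space, where confinement does not arise.

**Remaining in the stabilising set.** Fatkhullin & Polyak (2021) show that exact gradient iterates for LQR remain in a sublevel set. Stopping a step where it meets a boundary is a standard continuation device. Cui et al. (2025, Theorem 4.1) use it for coercive objectives, in the regime where the gradient dominates the error. We apply it to the reference ball and need no such regime.

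Manna et al. (2025) obtain strong convexity from a cloning penalty for one system with exact gradients. Their confinement uses a margin around the sublevel set and an additional step restriction. We take from [H] the use of the penalty both for curvature and for bounding the distance to the demonstrated gain.

**Policy gradients for LQR.** Computing the gradient by differentiating a Lyapunov equation is classical (Levine & Athans, 1970). Bu et al. (2019) treat the discrete-time case and the analyticity of the cost. Fujinami et al. (2025) analyse model-based policy gradient for an average of sufficiently similar systems. The splitting of the offline gradient error into four sources is due to [H], and we rederive it.

## 2 Background

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. Gradients and Hessians refer to the inner product $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The closed Frobenius ball with centre $K$ and radius $r$ is $\mathbb B(K,r)$.

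**Taylor's theorem.** If $f$ is $C^2$ near a convex set and $\mu I\preceq\nabla^2f\preceq LI$ on that set, then any two of its points $K,Y$ satisfy

$$\tfrac\mu2\|Y-K\|_F^2\le f(Y)-f(K)-\langle\nabla f(K),Y-K\rangle\le\tfrac L2\|Y-K\|_F^2. \tag{2.1}$$

No other result from optimisation is used.

## 3 Flow-Regularised Offline Policy Learning for Heterogeneous LQR

This section recalls the setting of [H].

### 3.1 Heterogeneous LQR

A configuration $\delta$ has law $\rho_\delta$ on a compact set $\mathcal S_\delta$. Its dynamics and stage cost are

$$x_{t+1}=A(\delta)x_t+B(\delta)u_t+\omega_t,\qquad c(x,u)=x^\top R_xx+u^\top R_uu,$$

with $R_x\succeq0$, $R_u\succ0$ and i.i.d. noise $\omega_t\sim\mathcal N(0,\Sigma_\omega(\delta))$. The matrices $A$, $B$ and $\Sigma_\omega\succ0$ are continuous in $\delta$. The policy is $u=-Kx+\eta$, with independent noise $\eta\sim\mathcal N(0,\Sigma_\eta)$ and $\Sigma_\eta\succ0$. Put

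$$A_K=A-BK,\qquad \Sigma_h=B\Sigma_\eta B^\top+\Sigma_\omega,\qquad \mathcal K=\{K:\rho(A_K(\delta))<1\text{ for all }\delta\in\mathcal S_\delta\}.$$

For $K\in\mathcal K$, let $\Sigma^K(\delta)\succeq0$ and $P_K(\delta)\succeq0$ solve

$$\Sigma^K-A_K\Sigma^KA_K^\top=\Sigma_h,\qquad P_K-A_K^\top P_KA_K=R_x+K^\top R_uK. \tag{3.1}$$

With $\bar\Sigma^K=\mathbb E_\delta\Sigma^K(\delta)$, the deployment cost is

$$J(K)=\operatorname{Tr}[(R_x+K^\top R_uK)\bar\Sigma^K]+\operatorname{Tr}(R_u\Sigma_\eta)\ge0.$$

### 3.2 Objective and update direction

The dataset comes from i.i.d. configurations $\delta_1,\dots,\delta_m\sim\rho_\delta$. Its empirical state distribution is $d_{\mathcal D}$, with second moment $\Sigma_{\mathcal D}=\mathbb E_{x\sim d_{\mathcal D}}[xx^\top]$. Given a frozen flow model $\mu_{\theta_b}$ and a weight $\alpha>0$, the objective is

$$\mathcal L(K)=J(K)+\tfrac\alpha2\mathcal R(K),\qquad \mathcal R(K)=\mathbb E_{x\sim d_{\mathcal D},\,\eta}\|-Kx+\eta-\mu_{\theta_b}(x,\eta)\|_2^2.$$

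Define the following matrices, with blocks indexed by $x$ and $u$:

$$\Theta_K(\delta)=\begin{bmatrix}R_x+A^\top P_KA&A^\top P_KB\\ B^\top P_KA&R_u+B^\top P_KB\end{bmatrix},$$

$$E_K(\delta)=\Theta_K^{uu}(\delta)K-\Theta_K^{ux}(\delta)=R_uK-B^\top P_KA_K.$$

Write $E_K=\mathbb E_\delta E_K(\delta)$, and write $\Theta_K^{(m)}$ and $E_K^{(m)}$ for the averages over $\delta_1,\dots,\delta_m$.

Up to a constant, the critic $\hat Q_K$ is a quadratic form in $(x,u)$ with symmetric matrix $\hat\Theta_K$. Set $\hat E_K=\hat\Theta_K^{uu}K-\hat\Theta_K^{ux}$. The iteration analysed in [H] is

$$K_{k+1}=K_k-\gamma\,\hat g(K_k),\qquad \hat g(K)=2\hat E_K\Sigma_{\mathcal D}+\tfrac\alpha2\nabla\mathcal R(K). \tag{3.2}$$

The first term of $\hat g$ is the policy gradient on dataset states with the critic held fixed. Indeed, it is the gradient at $Y=K$ of

$$\mathbb E_{x\sim d_{\mathcal D},\,\eta}\,\hat Q_K(x,-Yx+\eta)=\operatorname{Tr}[(Y^\top\hat\Theta_K^{uu}Y-2Y^\top\hat\Theta_K^{ux})\Sigma_{\mathcal D}]+\text{const}.$$

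## 4 Theoretical Results

### 4.1 Assumptions

The assumptions are those of [H]. For the gain $K_b$ of Assumption 3, let $r_b=\sup\{r:\mathbb B(K_b,r)\subset\mathcal K\}$. As in [H], we work on a fixed reference ball

$$\mathcal B=\mathbb B(K_b,r')\subset\mathcal K,\qquad \epsilon_b/\sqrt{\sigma_{\min}}<r'<r_b.$$

**Assumption 1 (Critic).** With probability at least $1-p_Q$, $\ \sup_{K\in\mathcal B}\|\hat\Theta_K-\Theta_K^{(m)}\|_F\le\epsilon_Q$.

**Assumption 2 (Coverage).** $0\prec\sigma_{\min}I\preceq\Sigma_{\mathcal D}\preceq\sigma_{\max}I$.

**Assumption 3 (Anchor).** The gain $K_b\in\mathcal K$ satisfies $\mathcal R(K_b)\le\epsilon_b^2$.

Conditions involving the data refer to the realised dataset. The further requirement in [H] that $\Sigma_\eta$ match the demonstrators' action covariance is not needed.

### 4.2 The error of the update direction

Let $\Xi_K=\mathbb E_\delta[(E_K(\delta)-E_K)(\Sigma^K(\delta)-\bar\Sigma^K)]$. With all suprema taken over $K\in\mathcal B$, the constants of [H] are

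$$G=\sup\|E_K\|_F,\qquad \epsilon_{\rm cov}=\sup\|\bar\Sigma^K-\Sigma_{\mathcal D}\|_2,\qquad \epsilon_{\rm het}=\sup\|\Xi_K\|_F,$$

$$c_1=2(1+\sup\|K\|_2)\|\Sigma_{\mathcal D}\|_2,\qquad c_4=2\|\Sigma_{\mathcal D}\|_2,\qquad L_J=\sup\|\nabla^2J(K)\|_2.$$

They are finite by Appendix A.1.

The error from sampling the configurations is $Z_m=\sup\|E_K^{(m)}-E_K\|_F$. Given $p_m\in(0,1)$, call a number $\epsilon_m$ *admissible* if $\mathbb P(Z_m\le\epsilon_m)\ge1-p_m$. This is the property for which [H] chooses its $\epsilon_m$, and our results hold for every admissible value. Put $p_K=p_Q+p_m$ and

$$\varepsilon_{\rm tot}=2G\epsilon_{\rm cov}+2\epsilon_{\rm het}+c_1\epsilon_Q+c_4\epsilon_m.$$

None of these quantities depends on $\alpha$.

**Lemma 1 (Gradient error).** *Under Assumption 1, with probability at least $1-p_K$,*

$$\|\hat g(K)-\nabla\mathcal L(K)\|_F\le\varepsilon_{\rm tot}\quad\text{for all }K\in\mathcal B. \tag{4.1}$$

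*At any fixed confidence level, the least admissible $\epsilon_m$ tends to $0$ as $m\to\infty$.*

The proof is in Appendix A.2.

### 4.3 Main result

Set $\mu=\alpha\sigma_{\min}-L_J$, $\ L=\alpha\sigma_{\max}+L_J$ and $D'=(\sqrt{\sigma_{\min}}\,r'-\epsilon_b)^2$. Let $K^\star$ minimise $\mathcal L$ over $\mathcal B$.

**Theorem 1 (Stability and convergence).** *Let Assumptions 1–3 hold, and let $K_0\in\mathcal K$, $\mu>0$ and $\Delta\ge\varepsilon_{\rm tot}^2/(2\mu)$. Suppose that*

$$\mathcal R(K_0)<D',\qquad \alpha>\frac{2(J(K_0)+\Delta)}{D'-\mathcal R(K_0)},\qquad 0<\gamma\le\frac1L. \tag{4.2}$$

*On the event (4.1), which has probability at least $1-p_K$, the iterates (3.2) satisfy the following for all $k\ge0$.*

*(i) Stability. We have $K_k\in\mathcal K$ and*

$$\|K_k-K_b\|_F\le r(\alpha):=\frac{\epsilon_b+\sqrt{2(J(K_0)+\Delta)/\alpha+\mathcal R(K_0)}}{\sqrt{\sigma_{\min}}}<r'<r_b.$$

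*(ii) Convergence. We have*

$$\mathcal L(K_k)-\mathcal L(K^\star)\le(1-\gamma\mu)^k\big(\mathcal L(K_0)-\mathcal L(K^\star)\big)+\frac{\varepsilon_{\rm tot}^2}{2\mu}.$$

The proof is in Appendix A.3.

**Remark 1 (Recovering the theorem of [H]).** Theorem 1 of [H] assumes (4.2) with $\Delta=4\varepsilon_{\rm tot}^2/\mu$, together with $\alpha>2L_J/\sigma_{\min}$ and $\gamma\le1/(2L)$. These hypotheses imply ours. With this $\Delta$, part (i) is its stability claim, with the same radius and probability. Its convergence claim is

$$\mathcal L(K_k)-\mathcal L(K^\star)\le\big(1-\tfrac{\gamma\mu}2\big)^k\big(\mathcal L(K_0)-\mathcal L(K^\star)\big)+\frac{3\varepsilon_{\rm tot}^2}{\mu}.$$

This follows from (ii), since $0\le1-\gamma\mu\le1-\gamma\mu/2$ and $\mathcal L(K_0)\ge\mathcal L(K^\star)$. Its remaining claims, that $\epsilon_m\to0$, that $L_J<\infty$ and that $c_1,c_4$ do not depend on $\alpha$, are covered in Section 4.2.

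**Remark 2 (A gap in the original argument).** Step 4 of the proof of Theorem 2 in [H] applies the descent inequality (F.30) knowing only that $K_k\in\mathcal B$. That inequality uses smoothness on the whole segment from $K_k$ to $K_{k+1}$. Smoothness has been established only on $\mathcal B$, and $K_{k+1}\in\mathcal B$ is what the step sets out to prove. We stop the update inside $\mathcal B$ and then show that the stopped update is the full one.

Theorem 1 of [H] states no rate for $\epsilon_m$. Its Lemma 5 announces the order $\sqrt{(n_un_x+\log(1/p_m))/m}$, where $K$ has size $n_u\times n_x$, although the bound derived there has an extra $\log m$. For completeness we prove the announced order. The proof of Theorem 1 does not use it.

**Proposition 1 (An explicit sampling error).** *Let $C_E>0$ bound $\|E_K(\delta)\|_F$ on $\mathcal B\times\mathcal S_\delta$. There is $\kappa>1$, depending only on the LQR family and $\mathcal B$, such that the following value is admissible for all $m$ and $p_m$:*

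$$\epsilon_m=4C_E\sqrt{\frac{n_un_x\log\kappa+\log(1/p_m)}{m}}.$$

The proof is in Appendix A.4.

### 4.4 Limitations

The scope is that of the original theorem. (i) The gains are linear and the update is full-batch. (ii) Critic accuracy is assumed. (iii) The estimates of $\epsilon_m$ treat $\mathcal B$ as fixed, as [H] does. If the anchor is chosen from the data, $Z_m$ should be taken over a fixed ball in $\mathcal K$ that contains $\mathcal B$.

## 5 Conclusion

The HeFLO guarantee follows from a uniform bound on the gradient error and two properties of the cloning penalty. The penalty makes the objective strongly convex on the reference ball, and it places the relevant sublevel set strictly inside that ball. One inequality then shows that the sublevel set is invariant and that the objective approaches its floor geometrically.

## References

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

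Anonymous. HeFLO: Flow-regularized offline policy learning under system heterogeneity and its convergence analysis. Under review at ICLR 2027, 2026. Cited as [H].

Jingjing Bu, Afshin Mesbahi, Maryam Fazel, and Mehran Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.

Leilei Cui, Zhong-Ping Jiang, Eduardo D. Sontag, and Richard D. Braatz. Perturbed gradient descent algorithms are small-disturbance input-to-state stable. arXiv:2507.02131, 2025.

Ilyas Fatkhullin and Boris Polyak. Optimizing static linear feedback: Gradient method. *SIAM Journal on Control and Optimization*, 59(5), 2021.

Michael P. Friedlander and Mark Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3), 2012.

Tesshu Fujinami, Bruce D. Lee, Nikolai Matni, and George J. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.

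Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

J. Ben Hough, Manjunath Krishnapur, Yuval Peres, and Bálint Virág. *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*. American Mathematical Society, 2009.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

William S. Levine and Michael Athans. On the determination of the optimal constant output feedback gains for linear multivariable systems. *IEEE Transactions on Automatic Control*, 15(1), 1970.

Supratim Manna, Arunava Naha, and Farnaz Adib Yaghmaie. Expert-guided online reinforcement learning for stable and sample-efficient control of dynamical systems. arXiv:2511.11131, 2025 (revised version).

## A Proof of Theoretical Results

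Appendices A.1–A.3 contain the whole proof of Theorem 1.

### A.1 Regularity

The set $\mathcal K$ is open, because the spectral radius is continuous and $\mathcal S_\delta$ is compact. Both equations in (3.1) are linear systems with determinant $\det(I-A_K\otimes A_K)$, which is nonzero when $\rho(A_K)<1$. By Cramer's rule, $\Sigma^K(\delta)$, $P_K(\delta)$ and $E_K(\delta)$ are rational in $K$, with this denominator and with coefficients continuous in $\delta$.

These functions and all their $K$-derivatives are therefore jointly continuous on $\mathcal K\times\mathcal S_\delta$, and bounded on compact subsets. Hence we may differentiate under $\mathbb E_\delta$, the cost $J$ is smooth, and the suprema in Section 4.2 are finite.

### A.2 Proof of Lemma 1

*Step 1: the gradient.* Fix $\delta$. The first equation of (3.1) gives, for every square matrix $X$ of the size of $A$,

$$\operatorname{Tr}(X\Sigma_h)=\operatorname{Tr}[(X-A_K^\top XA_K)\Sigma^K]. \tag{A.1}$$

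Taking $X=P_K$ shows that $J(K)=\mathbb E_\delta\operatorname{Tr}(P_K\Sigma_h)+\operatorname{Tr}(R_u\Sigma_\eta)$.

Let $\dot P$ be the derivative of $P_K$ in a direction $H$. Differentiating the second equation of (3.1) gives

$$\dot P-A_K^\top\dot PA_K=H^\top E_K(\delta)+E_K(\delta)^\top H.$$

Taking $X=\dot P$ in (A.1) now yields $\operatorname{Tr}(\dot P\Sigma_h)=2\langle H,E_K(\delta)\Sigma^K(\delta)\rangle$. Averaging over $\delta$,

$$\nabla J(K)=2\,\mathbb E_\delta[E_K(\delta)\Sigma^K(\delta)]=2E_K\bar\Sigma^K+2\Xi_K.$$

*Step 2: the error.* The regulariser cancels from $\hat g-\nabla\mathcal L$, leaving

$$\hat g(K)-\nabla\mathcal L(K)=2E_K(\Sigma_{\mathcal D}-\bar\Sigma^K)-2\Xi_K+2(\hat E_K-E_K^{(m)})\Sigma_{\mathcal D}+2(E_K^{(m)}-E_K)\Sigma_{\mathcal D}.$$

With probability at least $1-p_Q-p_m$, the bound in Assumption 1 holds and $Z_m\le\epsilon_m$. The former gives $\|\hat E_K-E_K^{(m)}\|_F\le(1+\|K\|_2)\epsilon_Q$. For every $K\in\mathcal B$, the four terms then have Frobenius norms at most $2G\epsilon_{\rm cov}$, $2\epsilon_{\rm het}$, $c_1\epsilon_Q$ and $c_4\epsilon_m$ respectively. This proves (4.1).

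*Step 3: the limit.* This is the usual uniform law of large numbers. By Appendix A.1, the functions $F_m(K)=E_K^{(m)}-E_K$ share one Lipschitz constant on $\mathcal B$. By the strong law, almost surely they tend to zero on a countable dense subset of $\mathcal B$. As $\mathcal B$ is compact, they then tend to zero uniformly. Thus $Z_m\to0$ almost surely, and any fixed positive number is admissible for all large $m$. ∎

### A.3 Proof of Theorem 1

Work on the event (4.1), and put

$$\mathcal S=\{K\in\mathcal K:\mathcal L(K)\le\mathcal L(K_0)+\Delta\},\qquad \ell=\mathcal L(K^\star)+\frac{\varepsilon_{\rm tot}^2}{2\mu}.$$

*Step 1: $\mathcal S$ lies in the interior of $\mathcal B$.* Let $K\in\mathcal S$. Assumption 2, the triangle inequality in $L^2$, Assumption 3 and $J\ge0$ give

$$\begin{aligned}\sqrt{\sigma_{\min}}\,\|K-K_b\|_F&\le\big(\mathbb E_{x\sim d_{\mathcal D}}\|(K-K_b)x\|_2^2\big)^{1/2}\le\sqrt{\mathcal R(K_b)}+\sqrt{\mathcal R(K)}\\&\le\epsilon_b+\sqrt{2(\mathcal L(K_0)+\Delta)/\alpha}=\sqrt{\sigma_{\min}}\,r(\alpha).\end{aligned} \tag{A.2}$$

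Condition (4.2) says that $2(\mathcal L(K_0)+\Delta)/\alpha<D'$, so $r(\alpha)<r'$. In particular $K_0\in\mathcal S\subset\mathcal B$. Hence $\mathcal L(K^\star)\le\mathcal L(K_0)$, and so $\ell\le\mathcal L(K_0)+\Delta$.

*Step 2: one update.* The Hessian of $\frac\alpha2\mathcal R$ is the quadratic form $H\mapsto\alpha\operatorname{Tr}(H\Sigma_{\mathcal D}H^\top)$. Therefore $\mu I\preceq\nabla^2\mathcal L\preceq LI$ on $\mathcal B$, and (2.1) applies there.

Let $K\in\mathcal S$, $g=\hat g(K)$ and $v=\nabla\mathcal L(K)$. Taking $Y=K^\star$ in the lower bound of (2.1) and completing the square gives

$$\|v\|_F^2\ge2\mu\big(\mathcal L(K)-\mathcal L(K^\star)\big).$$

Let $t$ be the largest number in $[0,\gamma]$ with $K-tg\in\mathcal B$. It exists because $\mathcal B$ is closed and contains $K$. Since $tL\le1$, the upper bound of (2.1) gives

$$\begin{aligned}\mathcal L(K-tg)&\le\mathcal L(K)-t\langle v,g\rangle+\tfrac t2\|g\|_F^2\\&=\mathcal L(K)+\tfrac t2\big(\|g-v\|_F^2-\|v\|_F^2\big)\\&\le(1-t\mu)\,\mathcal L(K)+t\mu\,\ell,\end{aligned} \tag{A.3}$$

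where the last line uses (4.1) and the bound on $\|v\|_F^2$.

Because $0\le t\mu\le tL\le1$, the right-hand side is a convex combination of two numbers that are at most $\mathcal L(K_0)+\Delta$. So $K-tg\in\mathcal S$, and by Step 1 this point is interior to $\mathcal B$. Maximality of $t$ then forces $t=\gamma$.

*Step 3: iteration.* By induction every $K_k$ lies in $\mathcal S$, and (A.2) gives (i). With $t=\gamma$, inequality (A.3) reads

$$\mathcal L(K_{k+1})-\ell\le(1-\gamma\mu)(\mathcal L(K_k)-\ell).$$

Since $1-\gamma\mu\ge0$ and $\ell\ge\mathcal L(K^\star)$, it follows that

$$\mathcal L(K_k)-\ell\le(1-\gamma\mu)^k\big(\mathcal L(K_0)-\mathcal L(K^\star)\big),$$

which is (ii). ∎

### A.4 Proof of Proposition 1

We bound the supremum of a holomorphic function by an average, as is done for Gaussian analytic functions in Hough et al. (2009, Chapter 2), following Nazarov and Sodin. The Gaussian averaging in Step 1 is also standard (Hsu et al., 2012).

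Put $d=n_un_x$ and $M=2C_E$. Allow complex $K$ in the rational formula for $E_K(\delta)$ from Appendix A.1. By compactness there is $s>0$ such that, for every $\delta$, this function is holomorphic and has norm at most $M$ on

$$U=\{K\in\mathbb C^{n_u\times n_x}:\operatorname{dist}(K,\mathcal B)<s\}.$$

Then $F_m(K)=E_K^{(m)}-E_K$ is bounded and holomorphic on $U$. Identify $\mathbb C^{n_u\times n_x}$ with $\mathbb R^{2d}$, and set

$$\Phi(K)=\exp\!\big(m\|F_m(K)\|_F^2/(4M^2)\big).$$

*Step 1: one point.* Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{X-\mathbb EX}\le e^{a^2/2}$ for a real random variable with $|X|\le a$. Fix $K\in U$ and $z\in\mathbb R^{2d}$, and let $\lambda^2=m/(2M^2)$. Applying the lemma to the independent variables $\lambda\langle z,E_K(\delta_j)\rangle/m$ gives

$$\mathbb E\,e^{\lambda\langle z,F_m(K)\rangle}\le e^{\|z\|_2^2/4}.$$

Averaging over $z\sim\mathcal N(0,I_{2d})$ yields $\mathbb E\,\Phi(K)\le2^d$.

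*Step 2: all points.* For $K\in\mathcal B$, the mean value property says that $F_m(K)$ is the average of $F_m$ over the open complex ball of radius $s$ about $K$. Let $V_s$ be the volume of that ball. Jensen's inequality gives $\Phi(K)\le V_s^{-1}\int_U\Phi$, and this bound does not depend on $K$. Since $U$ lies in a ball of radius $r'+s$,

$$\mathbb E\,e^{mZ_m^2/(4M^2)}\le\frac1{V_s}\int_U\mathbb E\,\Phi\le\kappa^d,\qquad \kappa:=2(1+r'/s)^2.$$

Markov's inequality gives $\mathbb P(Z_m>\epsilon)\le\kappa^de^{-m\epsilon^2/(16C_E^2)}$. The right-hand side equals $p_m$ at the stated value of $\epsilon_m$. ∎
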